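# Optimal basis sizes for high-order robust basis-update & Galerkin integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a basis-update & Galerkin (BUG) integrator for dynamical low-rank approximation depends on the number of basis vectors in its reduced differential equations. At rank $r$, the order-$p$ integrators of Hauck, Kusch and Schotthöfer use $(s+1)r$ vectors (augmented version) and $sr$ vectors (parallel version), where $s\ge p$ is the number of stages of an explicit Runge–Kutta method. For smooth Lipschitz right-hand sides with small normal component, we prove the robust error bound of every order $p\ge2$ with only $(\lceil p/2\rceil+1)r$ and $\lceil p/2\rceil r$ vectors. The bases span predicted solutions at Lobatto or Gauss nodes, which makes the reduced equations superconvergent. If only the solution is smooth, $pr$ vectors suffice. We also prove that these numbers are optimal. The lower bounds hold for schemes that solve the unmodified reduced equations forward in time, truncate by the singular value decomposition, and use bases that retain at least half of the norm of the current approximation. The constants in the error bound are independent of small singular values but depend on the Lipschitz constant.

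## 1 Introduction

Dynamical low-rank approximation [10] approximates the solution $A(t)\in\mathbb R^{m_1\times m_2}$ of

$$\dot A(t)=F(t,A(t)),\qquad 0\le t\le T,\tag{1}$$

by factorized matrices $Y=USV^\top$, where $U$ and $V$ have $r$ orthonormal columns. The factors are driven by the tangential part of the right-hand side,

$$F_\parallel(t,Y)=F(t,Y)-(I-UU^\top)F(t,Y)(I-VV^\top).$$

The differential equations for the factors contain $S^{-1}$. An integrator is called *robust* if its error bound is nevertheless independent of small singular values.

Robust first-order bounds are known for projector splitting [8,14] and for the fixed-rank, augmented and parallel BUG integrators [5,3,4]. A BUG integrator freezes two bases and solves the restrictions of (1) to the associated linear spaces. These reduced equations run forward in time and can be handed to any solver. If the bases contain the current approximation, the Galerkin equation also inherits norm conservation and gradient structure from (1). We call the number of columns of the frozen bases the *width*.

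Higher order has been obtained by increasing the width. Second order is reached with width $3r$ or $4r$ in [2] and with width $2r$ in [11]; see [12] for tensors. For general order $p$, Hauck, Kusch and Schotthöfer [7, Theorem 1] state the bound

$$\|Y_n-A(t_n)\|\le C(\delta+h^p+\varepsilon_r+n\vartheta).\tag{2}$$

Here $\delta$ is the initial error, $\varepsilon_r$ bounds the normal component of $F$, and $\vartheta$ is the truncation tolerance. Their bases collect all stages of an explicit $s$-stage Runge–Kutta method of order $p$.

A second line of work replaces the reduced differential equations by projections of explicit Runge–Kutta increments [9,16]. Zhang [18] and Zhang and Hu [19] showed that such methods need no augmentation under additional conditions on the tableau, which they verify up to order four. These methods give up the free choice of solver.

This paper determines the width that is needed when the reduced equations are kept. The contributions are as follows.

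1. For smooth $F$, we prove (2) for every $p\ge2$ with width $(\lceil p/2\rceil+1)r$ for the augmented integrator and $\lceil p/2\rceil r$ for the parallel integrator (Theorem 1). If $F$ is only Lipschitz and the solution is smooth, width $pr$ suffices.
2. We prove matching lower bounds for the global error (Theorem 2). They cover all bases that retain half of the norm of the current approximation, even bases chosen with knowledge of the exact solution.
3. After a starting phase, our bases cost one evaluation of $F$ per step for the augmented integrator and none for the parallel integrator. Multistep bases were suggested as a future direction in [7].

The table compares the widths for smooth $F$, using the smallest possible $s$ [6, Section II.5].

| order | 2 | 4 | 6 | 8 | $p$ |
|---|---|---|---|---|---|
| augmented, Runge–Kutta bases [7] | $3r$ | $5r$ | $8r$ | $12r$ | $(s+1)r$ |
| augmented, Theorem 1 | $2r$ | $3r$ | $4r$ | $5r$ | $(\lceil p/2\rceil+1)r$ |
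| parallel, Runge–Kutta bases [7] | $2r$ | $4r$ | $7r$ | $11r$ | $sr$ |
| parallel, Theorem 1 | $r$ | $2r$ | $3r$ | $4r$ | $\lceil p/2\rceil r$ |

The gain comes from the mechanism behind the superconvergence of collocation methods [6, Section II.7], applied here to the choice of subspace. Quadrature nodes have been used to discretize time in low-rank methods [1,13], and bases merged from stage values appear in [15]. Our predictors are variants of truncated Picard and Adams schemes [1,13,17].

Section 2 recalls the BUG steps. Section 3 introduces the integrators and states both theorems. The error bound is proved in Sections 4 and 5, and the lower bounds in Section 6. Section 7 discusses implementation, and Section 8 concludes.

## 2 BUG steps in prescribed bases

We use the Frobenius norm and inner product. Let $Y_n\approx A(t_n)$, and let $\widehat U,\widehat V$ have orthonormal columns. Put $P=\widehat U\widehat U^\top$, $Q=\widehat V\widehat V^\top$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The reduced equations on $[t_n,t_{n+1}]$ are

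$$\begin{aligned}
\dot K&=F(t,K\widehat V^\top)\widehat V,& K(t_n)&=Y_n\widehat V,\\
\dot L&=F(t,\widehat UL^\top)^\top\widehat U,& L(t_n)&=Y_n^\top\widehat U,\\
\dot S&=\widehat U^\top F(t,\widehat US\widehat V^\top)\widehat V,& S(t_n)&=\widehat U^\top Y_n\widehat V.
\end{aligned}\tag{3}$$

A **Galerkin step** solves only the last equation and sets

$$\widehat Y=\widehat US(t_{n+1})\widehat V^\top.\tag{4}$$

It is *augmented* if $PY_nQ=Y_n$. A **parallel step** solves all three equations and sets

$$\widehat Y=\widehat US(t_{n+1})\widehat V^\top+P^\perp K(t_{n+1})\widehat V^\top+\widehat UL(t_{n+1})^\top Q^\perp+P^\perp Y_nQ^\perp.\tag{5}$$

If $PY_nQ=Y_n$, the last term vanishes and (5) is the assembly of [4,7,11]. Keeping this term allows bases that do not contain $Y_n$.

In both cases $Y_{n+1}$ is a truncated singular value decomposition (SVD) of $\widehat Y$. We write $[\![\cdot]\!]_r$ for truncation to rank $r$, and $[\![\cdot]\!]_\vartheta$ for truncation with error at most $\vartheta$.

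Both steps are built from the orthogonal projectors

$$\Theta_KZ=ZQ,\qquad \Theta_LZ=PZ,\qquad \Theta_SZ=PZQ,$$
$$\Pi_KZ=P^\perp ZQ,\qquad \Pi_LZ=PZQ^\perp,\qquad \Pi_S=\Theta_S.$$

They satisfy $\Pi_X\Theta_X=\Pi_X$ for $X\in\{K,L,S\}$. The matrices $Y_K=K\widehat V^\top$, $Y_L=\widehat UL^\top$ and $Y_S=\widehat US\widehat V^\top$ solve

$$\dot Y_X=\Theta_XF(t,Y_X),\qquad Y_X(t_n)=\Theta_XY_n.\tag{6}$$

Define

$$D_n=Y_n-A(t_n),\qquad \widetilde A(t)=A(t)+D_n,\qquad e_X=Y_X-\Theta_XA,$$

and let $\Delta$ denote the increment over the step. Then $\Delta e_X=Y_X(t_{n+1})-\Theta_X\widetilde A(t_{n+1})$. Hence (4) and (5) give

$$\widehat Y-\widetilde A(t_{n+1})=\sum_X\Pi_X\Delta e_X-B,\qquad
B=\begin{cases}(I-\Theta_S)\widetilde A(t_{n+1})&\text{for (4)},\\ P^\perp(\Delta A)Q^\perp&\text{for (5)}.\end{cases}\tag{7}$$

Here and below, the sum runs over $X=S$ for (4) and over $X\in\{K,L,S\}$ for (5).

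## 3 High-order BUG integrators with quadrature bases

Fix an integer $p\ge2$ and let $t_n=nh$.

**Assumptions.** The following hold for $0\le t\le T$.

- **A1.** $F$ is continuous, and $\|F(t,Y)-F(t,Z)\|\le\Lambda\|Y-Z\|$ for all $Y,Z$.
- **A2.** $\|F(t,Y)-F_\parallel(t,Y)\|\le\varepsilon_r$ for all $Y=USV^\top$ of rank $r$. By continuity this also holds for singular $S$.
- **A3.** $Y_0$ has rank at most $r$, and $\|Y_0-A(0)\|\le\delta$.
- **A4.** $A\in C^{p+1}$, and $\|A^{(i)}(t)\|\le M$ for $1\le i\le p+1$.

A1–A3 are the usual assumptions, as in [7], except that $F$ need not be bounded. We speak of the *smooth case* if the following also holds.

- **A5.** There are linear maps $J(t)$ of class $C^{\lfloor p/2\rfloor}$, with $\|J^{(i)}(t)\|\le M$ for $0\le i\le\lfloor p/2\rfloor$, such that for all $Z$
$$\|F(t,A(t)+Z)-F(t,A(t))-J(t)Z\|\le M\|Z\|^2.$$

Given A1, both A4 and A5 hold if $F$ is of class $C^p$ near the solution, as in the classical Runge–Kutta theory.

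For rank-adaptive truncation, $r$ denotes the rank in the current step, and A2 is required with the same $\varepsilon_r$ for all ranks that occur. Factorizations always have $r$ columns, with singular $S$ if necessary.

In Sections 3–5, $C$ denotes constants that depend only on $p,T,\Lambda,M$. We abbreviate

$$E_n=\max_{i\le n}\|D_i\|,\qquad \mu_n=h^p+\varepsilon_r+E_n.$$

### 3.1 Predictors

Take distinct times $\theta_1,\dots,\theta_p$ with Lagrange polynomials $\ell_i$, and factorized approximations $X_i\approx A(\theta_i)$. For $t\in[t_n,t_{n+1}]$, put

$$Z(t)=\Big[\!\Big[\,Y_n+\sum_{i=1}^p\Big(\int_{t_n}^t\ell_i(u)\,du\Big)F_\parallel(\theta_i,X_i)\Big]\!\Big]_r.\tag{8}$$

We use three predictors.

- **Picard.** Take equidistant $\theta_i$ from $t_n$ to $t_{n+1}$ and start from $X_i=Y_n$. Repeat $p-1$ times the simultaneous update $X_i\leftarrow Z(\theta_i)$. Then use (8).
- **Adams** (for $n\ge p-1$). Use (8) with $\theta_i=t_{n+1-i}$ and $X_i=Y_{n+1-i}$.
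- **Extrapolation** (for $n\ge p-1$). With the same $\theta_i$, replace (8) by $Z(t)=[\![\sum_i\ell_i(t)Y_{n+1-i}]\!]_r$.

The first lemma controls the truncations. It is a version of the standard modelling error estimate (compare [9]) that allows the rank to drop.

**Lemma 1.** *Assume A1 and A2, and let $Y_n$ have rank at most $r$. For every matrix $W$ and every $t\in[t_n,t_{n+1}]$,*

$$\|[\![W]\!]_r-\widetilde A(t)\|\le2\|W-\widetilde A(t)\|+Ch(\varepsilon_r+\|D_n\|).\tag{9}$$

*Proof.* Let $d(t)$ be the distance from $\widetilde A(t)$ to the set of matrices of rank at most $r$. This function is Lipschitz, and $d(t_n)=0$. Fix $t$ and a nearest point $Z=U_0S_0V_0^\top$, where $S_0$ is invertible of size $r'\le r$.

Write $F(t,Z)=W_0+W_1+W_2$, where

$$W_1+W_2=(I-U_0U_0^\top)F(t,Z)(I-V_0V_0^\top)$$

and $W_1$ is the truncation of this matrix to rank $r-r'$. Extend $U_0$ and $V_0$ by the corresponding $r-r'$ singular vectors, chosen orthogonal to $U_0$ and $V_0$. Applying A2 with the extended bases gives $\|W_2\|\le\varepsilon_r$.

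The matrix $W_0$ is tangent at $Z$ to the manifold of rank-$r'$ matrices. So $Z+u(W_0+W_1)$ lies within $o(u)$ of a matrix of rank at most $r$ as $u\downarrow0$. Since $\|A(t)-Z\|\le\|D_n\|+d(t)$, we obtain

$$d(t+u)\le d(t)+u\big(\varepsilon_r+\Lambda\|D_n\|+\Lambda d(t)\big)+o(u).$$

Gronwall's inequality gives $d(t)\le Ch(\varepsilon_r+\|D_n\|)$. Finally, $\|[\![W]\!]_r-W\|\le\|W-\widetilde A(t)\|+d(t)$, which implies (9). ∎

**Lemma 2.** *Assume A1, A2 and A4. On $[t_n,t_{n+1}]$, all three predictors satisfy*

$$\|Z(t)-A(t)\|\le C\mu_n.\tag{10}$$

*The Picard and Adams predictors also satisfy $Z(t_n)=Y_n$ and*

$$\|Z(t)-\widetilde A(t)\|\le Ch\mu_n.\tag{11}$$

*Proof.* The $\ell_i$ are bounded on the step by a constant depending only on $p$. The interpolation errors of $A$ and $\dot A$ are at most $Ch^p$. For extrapolation, the matrix before truncation is therefore within $C\mu_n$ of $\widetilde A(t)$, and (9) gives (10).

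For (8), put $x=\max_i\|X_i-A(\theta_i)\|$. Then $\|F_\parallel(\theta_i,X_i)-\dot A(\theta_i)\|\le\varepsilon_r+\Lambda x$. Since $\widetilde A(t)=Y_n+\int_{t_n}^t\dot A$, Lemma 1 yields

$$\|Z(t)-\widetilde A(t)\|\le Ch(\mu_n+x).$$

For the Adams predictor, $x\le E_n$. For the Picard predictor, the successive values of $x$ satisfy

$$x_0\le E_n+Mh,\qquad x_{j+1}\le E_n+Ch(\mu_n+x_j).$$

Thus $x_j\le C(\mu_n+h^{j+1})$, and $x_{p-1}\le C\mu_n$. This proves (11), which implies (10). ∎

### 3.2 Augmented and parallel integrators

Given quadrature nodes $c_1<\dots<c_k$ in $[0,1]$, put $\tau_j=t_n+c_jh$ and factorize $Z(\tau_j)=U^{(j)}S^{(j)}V^{(j)\top}$. Our bases are

$$\widehat U=\operatorname{orth}[U^{(1)},\dots,U^{(k)}],\qquad \widehat V=\operatorname{orth}[V^{(1)},\dots,V^{(k)}].\tag{12}$$

Their width is at most $kr$. The two integrators are defined as follows.

| | augmented | parallel |
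|---|---|---|
| step | (4) | (5) |
| nodes | Lobatto | Gauss |
| $k$ in the smooth case | $\lceil p/2\rceil+1$ | $\lceil p/2\rceil$ |
| $k$ without A5 | $p$ | $p$ |
| predictor | Picard or Adams | any of the three |

The Lobatto nodes include $0$ and $1$. In particular $Z(\tau_1)=Y_n$, so the Galerkin step is indeed augmented.

The Gauss and Lobatto rules with $k$ nodes have orders $2k$ and $2k-2$. In every case of the table, therefore, $p/2\le k\le p$ and the rule is exact for polynomials of degree less than $p$.

### 3.3 Robust error bound and order barriers

**Theorem 1 (Robust error bound).** *Let $p\ge2$ and assume A1–A5. The augmented integrator of width at most $(\lceil p/2\rceil+1)r$ and the parallel integrator of width at most $\lceil p/2\rceil r$, with $Y_{n+1}=[\![\widehat Y]\!]_\vartheta$, satisfy*

$$\|Y_n-A(t_n)\|\le C(\delta+h^p+\varepsilon_r+n\vartheta),\qquad 0\le nh\le T.$$

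*Under A1–A4 alone, the same bound holds for both integrators with $k=p$, that is, with width at most $pr$. If $Y_{n+1}=[\![\widehat Y]\!]_r$, the term $n\vartheta$ is absent. The constant depends only on $p,T,\Lambda,M$.*

For the converse, we allow any rule for choosing the bases, subject to

$$\|PY_nQ\|\ge\tfrac12\|Y_n\|.\tag{13}$$

This condition is automatic for bases that contain $Y_n$. By (10), our parallel integrator satisfies it on the examples below when $\delta$, $h$ and $\vartheta/h$ are small.

**Theorem 2 (Order barriers).** *Let $k,r\ge1$, $m_1=m_2\ge2kr$ and $T=1$. There are constants $c,h_0>0$ and bounded Lipschitz right-hand sides $F_a,F_b,F_c$ with the following properties. All three have zero normal component at every rank. They share a smooth solution $A$ of rank $r$ whose nonzero singular values equal $1$. The functions $F_b$ and $F_c$ are $C^\infty$ and satisfy A5.*

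*Take any grid $0=t_0<\dots<t_N=1$ with steps at most $h_0$, and any $Y_0$. In each step, choose bases satisfying (13), at least one of which has fewer than $(k+1)r$ columns. Compute (4) or (5) from the exact solutions of (3), and truncate by the SVD to any rank. Then $E=\max_n\|Y_n-A(t_n)\|$ satisfies:*

- *(a) $E\ge cN^{-k}$ for $F_a$;*
- *(b) $E\ge cN^{-2k}$ for $F_b$;*
- *(c) $E\ge cN^{-\max\{k,\,2k-2\}}$ for $F_c$, provided all steps are augmented Galerkin steps.*

**Corollary 3.** *Let $p\ge2$. Among the schemes of Theorem 2 with truncation to rank $r$, the smallest width $d\ge r$ that guarantees an error $O(h^p)$ whenever $\delta=\varepsilon_r=0$ is:*

- *$\lceil p/2\rceil r$ for parallel steps under A1–A5;*
- *$(\lceil p/2\rceil+1)r$ for augmented Galerkin steps under A1–A5;*
- *$pr$ for either kind of step under A1–A4.*

*Proof.* Theorem 1 gives sufficiency. For necessity, apply Theorem 2(b) with $k=\lceil p/2\rceil-1$, Theorem 2(c) with $k=\lceil p/2\rceil$, and Theorem 2(a) with $k=p-1$, respectively. Each gives an exponent smaller than $p$. In the first case there is nothing to prove for $p=2$. ∎

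Since the grid in Theorem 2 is arbitrary, splitting each step into a bounded number of forward substeps does not help. In particular, width $r$ permits at most order two. The higher orders of [18,19] are possible because those methods do not solve (3).

**Remark 1.** In [7], the error bound for the augmented integrator is derived from two properties of the bases. They must contain $Y_n$ (P1), and they must contain the endpoint of the local exact solution up to $O(h^{p+1}+h\varepsilon_r)$ (P2). These properties alone do not suffice for $p\ge3$.

Indeed, the flow of $F_c$ preserves rank, so the factors at the two endpoints give bases of width at most $2r$ that satisfy P1 and P2 exactly. With truncation to rank $r$, Theorem 2(c) for $k=2$ gives an error of at least $ch^2$. The argument in [7, Section 4, part (b)] passes from a residual bound at the endpoints to one on the whole step, and this needs information at interior times. This observation concerns the criterion P1–P2 and is not a counterexample for the Runge–Kutta bases of [7]. Our proofs do not use the results of [7].

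## 4 Robust error bound for the augmented integrator

The residual of the exact solution in the bases (12) is in general of size $h^k$ between the nodes. The next lemma shows that, in the smooth case, its leading effect cancels at the end of the step.

**Lemma 3 (Superconvergence).** *Assume A1 and A4, and choose the nodes as in Section 3.2, assuming A5 for the smooth case. Let $\Theta$ be an orthogonal projector on $\mathbb R^{m_1\times m_2}$ with*

$$\|(I-\Theta)A(\tau_j)\|\le\eta,\qquad j=1,\dots,k.$$

*Then the solution of $\dot Y=\Theta F(t,Y)$, $Y(t_n)=\Theta Y_n$, satisfies*

$$\|Y(t_{n+1})-\Theta\widetilde A(t_{n+1})\|\le Ch(h^p+\eta+\|D_n\|).$$

*Proof.* If A5 is not assumed, put $J=0$ and recall that $k=p$. Define

$$\mathcal N(t,Z)=F(t,A(t)+Z)-F(t,A(t))-J(t)Z.$$

By A5 and $2k\ge p$, or by A1 and $k=p$,

$$\|Z\|\le Ch^k\quad\Longrightarrow\quad\|\mathcal N(t,Z)\|\le Ch^p.\tag{14}$$

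(a) *Splitting the residual.* Write $R=(I-\Theta)A=R_1+R_0$, where $R_1$ is the polynomial interpolating $R$ at the nodes. Then $\|R_1\|\le C\eta$ on the step, and

$$R_0(t)=\omega(t)\,R[\tau_1,\dots,\tau_k,t],\qquad \omega(t)=\prod_{j=1}^k(t-\tau_j).$$

By the Hermite–Genocchi formula and A4, the divided difference and its first $p-k$ derivatives in $t$ are bounded by $M$. In particular, $\|R_0\|\le Ch^k$.

(b) *The linear part.* Let

$$\dot z=\Theta J(t)(z-R_0),\qquad z(t_n)=0.$$

Then $\|z\|\le Ch^{k+1}$. With $\Psi$ the evolution operator of $\Theta J$,

$$z(t_{n+1})=-\int_{t_n}^{t_{n+1}}\omega(u)\psi(u)\,du,\qquad \psi(u)=\Psi(t_{n+1},u)\,\Theta J(u)\,R[\tau_1,\dots,\tau_k,u].$$

We have $\partial_u\Psi=-\Psi\Theta J(u)$ and $p-k\le\lfloor p/2\rfloor$. Hence $\psi$ and its first $p-k$ derivatives are bounded by $C$.

The polynomial $\omega$ vanishes at the nodes, and the quadrature rule is exact in degrees less than $p$. So $\omega$ is orthogonal to all polynomials of degree less than $p-k$. Subtracting the Taylor polynomial of $\psi$ gives

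$$\|z(t_{n+1})\|\le Ch\cdot h^k\cdot h^{p-k}=Ch^{p+1}.$$

(c) *The remainder.* Put $w=Y-\Theta A-z$. Then $w(t_n)=\Theta D_n$ and $Y=A+(z-R_0)+(w-R_1)$. Therefore

$$\dot w=\Theta\big(F(t,Y)-F(t,A+z-R_0)\big)+\Theta\mathcal N(t,z-R_0).$$

By A1 and (14), $\|\dot w\|\le\Lambda\|w\|+C(\eta+h^p)$. Gronwall's inequality yields

$$\|w(t_{n+1})-\Theta D_n\|\le Ch(\|D_n\|+\eta+h^p).$$

Since $Y(t_{n+1})-\Theta\widetilde A(t_{n+1})=z(t_{n+1})+w(t_{n+1})-\Theta D_n$, the lemma follows. ∎

*Proof of Theorem 1 for the augmented integrator.* For each $X\in\{K,L,S\}$, the bases (12) satisfy $\Theta_XZ(\tau_j)=Z(\tau_j)$. By (10), Lemma 3 applies to (6) with $\eta=C\mu_n$, and gives

$$\|\Delta e_X\|\le Ch\mu_n.\tag{15}$$

Since $\tau_k=t_{n+1}$, estimate (11) gives

$$\|B\|=\big\|(I-\Theta_S)\big(\widetilde A(t_{n+1})-Z(t_{n+1})\big)\big\|\le Ch\mu_n.$$

By (7),

$$\|\widehat Y-\widetilde A(t_{n+1})\|\le Ch\mu_n.\tag{16}$$

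Now $D_{n+1}-D_n=Y_{n+1}-\widetilde A(t_{n+1})$. For truncation with tolerance $\vartheta$, we conclude that

$$E_{n+1}\le(1+Ch)E_n+Ch(h^p+\varepsilon_r)+\vartheta.$$

For truncation to rank $r$, Lemma 1 and (16) give the same recursion without $\vartheta$. Solving the recursion with $E_0\le\delta$ proves the bound. ∎

## 5 Robust error bound for the parallel integrator

*Proof of Theorem 1 for the parallel integrator.* Estimate (15) used only (10), so it holds for all three reduced equations and all three predictors. It remains to bound $B$ in (7).

Let $b_j$ be the Gauss weights, which are positive and sum to one. By A4 and the exactness of the rule,

$$B=\int_{t_n}^{t_{n+1}}P^\perp\dot A(t)Q^\perp\,dt=h\sum_{j=1}^kb_j\,P^\perp F(\tau_j,A(\tau_j))Q^\perp+O(h^{p+1}).$$

The ranges of $P$ and $Q$ contain those of $U^{(j)}$ and $V^{(j)}$. Thus A2 gives $\|P^\perp F(\tau_j,Z(\tau_j))Q^\perp\|\le\varepsilon_r$. With A1 and (10), we obtain

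$$\|P^\perp F(\tau_j,A(\tau_j))Q^\perp\|\le\varepsilon_r+C\mu_n.$$

Hence $\|B\|\le Ch\mu_n$, and (16) holds. The rest of the proof is the same as in Section 4. ∎

**Remark 2.** In the smooth case, both proofs also apply to Radau nodes with $k=\lceil(p+1)/2\rceil$. For the parallel step, taking $c_1=0$ puts $Y_n$ into the bases, so that (5) is exactly the assembly of [7]. For the Galerkin step, taking $c_k=1$ and the Picard or Adams predictor gives order $p$ without augmentation by $Y_n$.

## 6 Proof of the order barriers

We construct problems in which the residual of the exact solution always pushes the error in the same direction. Errors from different steps then cannot cancel.

In this section, $c_*$, $C_*$ and $O_*$ involve positive constants that depend only on $k,r,m_1$. The constants $c$, $C$ and those in $O(\cdot)$ may also depend on a parameter $\lambda$ fixed below. No constant depends on the grid, the bases or the truncations.

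### 6.1 The examples

Put

$$\gamma(t)=k^{-1/2}(\cos t,\sin t,\dots,\cos kt,\sin kt)^\top,\qquad G(t)=\gamma(t)\otimes I_r,$$

and append zero rows to $G$ if $m_1>2kr$. Then $G^\top G=I_r$. The exact solution will be $A=GG^\top$, which has norm $\sqrt r$.

Choose a smooth, compactly supported map $H$ on $\mathbb R^{r\times r}$ with $H(S)=S^{-1}$ for $\|S-I\|\le\frac12$. Choose a smooth, compactly supported scalar function $\chi$ with $\chi(Y)=1$ for $\|Y\|\le\sqrt r$. Define

$$F_0(t,Y)=\dot G\,H(G^\top YG)\,G^\top Y+YG\,H(G^\top YG)\,\dot G^\top,$$

$$F(t,Y)=\chi(Y)\big(F_0(t,Y)+g(t,Y)Y\big).$$

The right-hand sides $F_a,F_b,F_c$ correspond to

$$g_a=\lambda\|Y-A(t)\|,\qquad g_b=\lambda\|Y-A(t)\|^2,\qquad g_c=\langle\ddot A(t),Y-A(t)\rangle,$$

where $\lambda\ge1$. All three are bounded and Lipschitz, and $F_b,F_c$ are smooth with compact support in $Y$. Moreover, $F(t,A)=\dot GG^\top+G\dot G^\top=\dot A$. Each $F$ has the form $M_1(t,Y)Y+YM_2(t,Y)$. Its normal component therefore vanishes at every rank, and its flow preserves rank.

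For orthogonal projectors $P,Q$, the residual $R=A-PAQ$ satisfies

$$\|P^\perp G\|=\|P^\perp A\|\le\|R\|,\qquad \|Q^\perp G\|=\|AQ^\perp\|\le\|R\|\le\sqrt r.\tag{17}$$

**Lemma 4.** *Suppose that $P$ or $Q$ has rank less than $(k+1)r$. Let $\mathcal I\subset[0,1]$ be an interval of length $h$, and put $\rho=\max_{\mathcal I}\|R\|$. If $h$ is below a threshold depending only on $k,r,m_1$, then*

$$\rho\ge c_*h^k,\qquad \int_{\mathcal I}\|R\|^2\ge c_*h\rho^2,\qquad \max_{\mathcal I}\|R^{(j)}\|\le C_*h^{-j}\rho\quad(j=1,2).$$

*Proof.* Let $f$ be a matrix-valued trigonometric polynomial of degree at most $2k$. With $t_*$ the left endpoint of $\mathcal I$, put

$$|f|_h=\max_{0\le j\le4k}h^j\|f^{(j)}(t_*)\|.$$

The entries of $f$ solve a fixed linear differential equation of order $4k+1$ with constant coefficients. Hence $\|f^{(4k+1)}\|\le C_*h^{-4k}|f|_h$ on $\mathcal I$. If $f_0$ is the Taylor polynomial of degree $4k$ at $t_*$, it follows that

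$$h^j\|(f-f_0)^{(j)}\|\le C_*h|f|_h,\qquad j=0,1,2.$$

Rescale $\mathcal I$ to $[0,1]$ and use the equivalence of norms on polynomials of fixed degree. For small $h$, both $\max_{\mathcal I}\|f\|$ and $(h^{-1}\int_{\mathcal I}\|f\|^2)^{1/2}$ are comparable to $|f|_h$, and $h^j\|f^{(j)}\|\le C_*|f|_h$. Taking $f=R$ proves the last two claims.

For the first claim, assume by symmetry that $\operatorname{rank}P<(k+1)r$. The vectors $\gamma,\dot\gamma,\dots,\gamma^{(k)}$ are linearly independent at every time. Indeed, a linear relation would give a polynomial of degree at most $k$ with the $2k$ roots $\pm i,\dots,\pm ik$.

By compactness, the matrix $\mathcal G=[G,\dot G,\dots,G^{(k)}](t_*)$ has smallest singular value at least $c_*$. It has $(k+1)r$ columns, so there is a unit vector $x$ with $P\mathcal Gx=0$. Thus $\|P^\perp\mathcal G\|\ge c_*$ and $|P^\perp G|_h\ge c_*h^k$. Now apply the norm equivalence to $f=P^\perp G$ and use (17). ∎

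**Lemma 5.** *For all orthogonal projectors $P,Q$ and all $t\in[0,1]$,*

$$\|P(F_0(t,PAQ)-\dot A)Q\|\le C_*\|A-PAQ\|^2.$$

*Proof.* Put $x=\|A-PAQ\|$. The left side is bounded, so we may assume $x\le\frac12$.

Let $\Gamma_P=G^\top PG$ and $\Gamma_Q=G^\top QG$. By (17), both are within $x^2$ of $I$, and their spectral norms are at most one. Hence $G^\top(PAQ)G=\Gamma_P\Gamma_Q$ is within $2x^2\le\frac12$ of $I$, and $H(\Gamma_P\Gamma_Q)=\Gamma_Q^{-1}\Gamma_P^{-1}$. This gives

$$F_0(t,PAQ)=\dot G\,\Gamma_Q^{-1}G^\top Q+PG\,\Gamma_P^{-1}\dot G^\top.$$

Therefore

$$P(F_0(t,PAQ)-\dot A)Q=P\dot G(\Gamma_Q^{-1}-I)G^\top Q+PG(\Gamma_P^{-1}-I)\dot G^\top Q=O_*(x^2).\qquad∎$$

### 6.2 Proof of Theorem 2

We may assume $E\le\kappa N^{-k}$, with $\kappa\in(0,1]$ fixed at the end, since otherwise all three claims hold. In particular,

$$E\le1/N\le h_0.\tag{18}$$

Fix a step of length $h$, and let $\rho$ be as in Lemma 4. Write $A_+=A(t_{n+1})$ and $\phi_X(t)=g(t,\Theta_XA(t))$. In the three cases, define

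$$\text{(a) }\sigma=\lambda\rho,\qquad\text{(b) }\sigma=\lambda\rho^2,\qquad\text{(c) }\sigma=\begin{cases}\rho^2/h^2&\text{if }\rho\ge\nu E,\\0&\text{otherwise}.\end{cases}$$

The constant $\nu\ge2$ will depend only on $k,r,m_1$. For each reduced equation used in the step,

$$|\phi_X|+\rho^2\le C(\sigma+E).\tag{19}$$

In cases (a) and (b), this follows from $\|A-\Theta_XA\|\le\rho\le\sqrt r$. In case (c) only $X=S$ occurs, and

$$\phi_S=-\langle\ddot A,R\rangle=-\langle\ddot R,R\rangle.$$

If $\rho\ge\nu E$, then (19) follows from Lemma 4. Otherwise it follows from $|\phi_S|\le C\rho\le C\nu E$.

**Step 1: the reduced equations.** We have $\chi(\Theta_XA)=1$. Apply Lemma 5, with one projector equal to $I$ when $X=K$ or $X=L$. Together with the Lipschitz bound, this gives

$$\dot e_X=\phi_X\Theta_XA+O_*(\rho^2)+O(\|e_X\|),\qquad\|e_X(t_n)\|\le E.$$

By (19) and Gronwall's inequality, $\|e_X\|\le C(E+h\sigma)$. Integrating over the step yields

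$$\Delta e_X=\Big(\int\phi_X\Big)\Theta_XA_++O_*(h\rho^2)+O(hE+h^2\sigma).\tag{20}$$

In particular, $\|\Delta e_X\|\le Ch(E+\sigma)$.

**Step 2: assembly and truncation.** Put $W=\widehat Y-Y_{n+1}$. By (7),

$$D_{n+1}-D_n=\sum_X\Pi_X\Delta e_X-B-W.\tag{21}$$

In a Galerkin step, $Y_{n+1}$ lies in the range of $\Theta_S$. Thus $\|R(t_{n+1})\|\le E$ and $\|B\|\le2E$. In a parallel step, (17) and $\dot A=\dot GG^\top+G\dot G^\top$ give $\|B\|\le C_*h\rho$. In both cases $\Theta_SB=0$, and so

$$|\langle A_+,B\rangle|=|\langle R(t_{n+1}),B\rangle|\le C_*h\rho^2+2E^2.$$

Equation (21) also gives $\|W\|\le C(E+h+h\sigma)$. A truncated SVD satisfies $\langle Y_{n+1},W\rangle=0$. Therefore

$$|\langle A_+,W\rangle|=|\langle D_{n+1},W\rangle|\le CE(E+h+h\sigma).$$

Take the inner product of (21) with $A_+$, and use (18) and (20):

$$\langle A_+,D_{n+1}-D_n\rangle\ge\sum_X\|\Pi_XA_+\|^2\int\phi_X-C_*h\rho^2-C(hE+E^2+h_0h\sigma).\tag{22}$$

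Moreover, (13) and (18) imply, for small $h_0$,

$$\|\Pi_SA_+\|\ge\tfrac12(\sqrt r-E)-E-C_*h\ge\tfrac14.\tag{23}$$

**Step 3: the sign of the error.** We claim that

$$\langle A_+,D_{n+1}-D_n\rangle\ge ch\sigma-C(hE+E^2).\tag{24}$$

In cases (a) and (b), all $\phi_X$ are nonnegative. Lemma 4 gives $\int\phi_S\ge c_*h\sigma$, where for (a) we use $\|R\|\ge\|R\|^2/\rho$. Also $\rho^2\le\sqrt r\,\sigma/\lambda$. We first choose $\lambda$ so large that $C_*h\rho^2$ in (22) is at most $c_*h\sigma/32$. Then we choose $h_0$ small. With (23), this proves (24).

In case (c) with $\rho<\nu E$, we have $\sigma=0$, and (24) follows from (19) and (22).

Now consider case (c) with $\rho\ge\nu E$. The step is augmented, so $\|R\|\le E$ at both endpoints. By the Cauchy–Schwarz inequality and Lemma 4,

$$\int\|\dot R\|^2\ge\frac{(\rho-E)^2}{h}\ge\frac{\rho^2}{4h},\qquad|\Delta\langle\dot R,R\rangle|\le\frac{2C_*\rho E}{h}\le\frac{2C_*\rho^2}{\nu h}.$$

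Take $\nu=\max\{2,16C_*\}$, with $C_*$ from Lemma 4. Integration by parts gives

$$\int\phi_S=\int\|\dot R\|^2-\Delta\langle\dot R,R\rangle\ge\frac{\rho^2}{8h}=\frac{h\sigma}{8}.$$

Since $h\rho^2=h^3\sigma$, (22) and (23) imply (24) for small $h_0$.

**Step 4: summation.** Summation by parts gives

$$\sum_{n=0}^{N-1}\langle A(t_{n+1}),D_{n+1}-D_n\rangle=\langle A(1),D_N\rangle-\langle A(0),D_0\rangle-\sum_{n=0}^{N-1}\langle A(t_{n+1})-A(t_n),D_n\rangle\le CE.$$

By (18), $NE^2\le E$. Summing (24) therefore yields

$$\sum_n(t_{n+1}-t_n)\,\sigma_n\le CE,\tag{25}$$

where $\sigma_n\ge0$ is the value of $\sigma$ in step $n$.

The steps with $h\ge1/(2N)$ have total length at least $\frac12$. On these steps, $\rho\ge c_*h^k\ge c_*(2N)^{-k}$. Hence $\sigma\ge cN^{-k}$ in case (a), and $\sigma\ge cN^{-2k}$ in case (b).

In case (c), choose $\kappa\le c_*2^{-k}/\nu$. Then $\rho\ge\nu E$ on these steps, so $\sigma\ge c_*^2h^{2k-2}\ge cN^{-(2k-2)}$. Inserting these bounds into (25) proves the theorem. ∎

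## 7 Implementation details

One step of either integrator consists of four operations.

1. **Prediction.** Compute $Z(\tau_1),\dots,Z(\tau_k)$. Use the Picard predictor in the first $p-1$ steps. Afterwards, use the Adams predictor for the augmented integrator and extrapolation for the parallel integrator.
2. **Bases.** Form (12).
3. **Reduced equations.** Solve the $S$-equation of (3), or all three equations concurrently.
4. **Assembly and truncation.** Form (4) or (5) in factorized form and truncate.

The Adams predictor needs one new pair of products $F(t_n,Y_n)V_n$ and $F(t_n,Y_n)^\top U_n$ per step, where $Y_n=U_nS_nV_n^\top$. Extrapolation does not evaluate $F$. For $p=2$, the parallel integrator takes its bases from

$$[\![\tfrac32Y_n-\tfrac12Y_{n-1}]\!]_r$$

and solves equations of the same size as the first-order parallel integrator [4]. We do not claim for it the refined dependence on normal components obtained in [2,11].

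The width bounds concern the differential equations. Before truncation, the predictors have factorizations with at most $(2p+1)r$ columns, and (5) has one with at most $(2k+1)r$ columns. These matrices enter only QR and singular value decompositions, and $F$ is never evaluated at them.

If the equations (3) are solved with endpoint errors at most $\zeta$, then (16) gains a term $C\zeta$ and Theorem 1 gains a term $Cn\zeta$. Any explicit, implicit or exponential solver with local error $O(h^{p+1})$ therefore retains order $p$.

The augmented step starts from $Y_n$ itself, so the conservation argument of [3] applies. With exact solution of the $S$-equation, $\|\widehat Y\|=\|Y_n\|$ if $\langle Y,F(t,Y)\rangle=0$ for all $t$ and $Y$. Likewise, $f(\widehat Y)\le f(Y_n)$ if $F=-\nabla f$.

## 8 Summary and conclusion

Bases placed at Gauss or Lobatto nodes give a robust error bound of order $p$ for smooth problems, with width $\lceil p/2\rceil r$ for the parallel integrator and $(\lceil p/2\rceil+1)r$ for the augmented integrator. If $F$ is only Lipschitz and the solution is smooth, width $pr$ suffices. Within the class of Theorem 2, none of these widths can be reduced by even one column, apart from the question of widths below $r$ for the second-order parallel step.

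The results are analytical, and we report no numerical experiments. As in [7], the constants depend on the Lipschitz constant, so the theorem gives no bound that is uniform in stiffness. Lemma 3 holds for arbitrary orthogonal projectors, which suggests an extension to Tucker tensors and tree tensor networks.
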